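\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\conv}{\operatorname{conv}}

\title{The Shortest Simultaneous Confidence Intervals\\ for Exponentially Many Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence intervals (CIs) that cover the means of $K$ independent arms
simultaneously with probability at least $1-\delta$, given $N$ samples per arm. For one
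arm and $\log(1/\delta)$ proportional to $N$, the shortest limiting CI is known to be a
Kullback--Leibler (KL) interval. We determine the shortest intervals when $\log K$ is
also proportional to $N$. The Bonferroni correction is not optimal. The number $K$
should be replaced by the largest number of arms that could have the law being tested
without visibly changing the histogram of the data. For outcomes in a finite set, the
resulting policy is valid for all $N$, $K$ and $\delta$. It is optimal under every
population of arms, up to a change in the KL threshold that is logarithmic in $N$ and
in $\log(1/\delta)$ and does not depend on $K$. Its limit is given by the polynomial hull
of an explicit subset of complex space. For exponential families, bounded laws and laws
with a known moment bound, we obtain the optimal limit in terms of R\'enyi divergences
when the arms form finitely many clusters. For Gaussian arms that nearly all share one
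mean, the optimal width at fixed $\delta$ is half the Bonferroni width, and a typical
arm pays nothing for simultaneous coverage when $K\le 1/\delta$.
\end{abstract}

\section{INTRODUCTION AND MAIN CONTRIBUTION}

A platform running many A/B tests, or a simulation study comparing many designs, reports
one confidence interval (CI) per arm and needs all of them to be correct. For a single
arm with law $\nu$, \citet{deep} found the shortest possible limiting CI. If
$N^{-1}\log(1/\delta)\to\gamma$, it consists of the means of all laws $Q$ in the model
with $\KL(\nu,Q)\le\gamma$. They leave vector means as an open direction.

Their regime arises naturally when there are many arms. If $N^{-1}\log K\to\alpha>0$,
then the Bonferroni correction runs each arm at an exponentially small error level, even
when $\delta=0.05$. It enlarges the KL radius from $\gamma$ to $\gamma+\alpha$.
\textit{Is $\alpha$ the true price of simultaneous coverage, and is there one policy
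that pays the least possible price whatever the arms look like?}

We show that such a policy exists and that the price is often less than $\alpha$. The
optimal limiting CI for an arm with empirical law $q$ is spanned by the means of the laws
$Q$ satisfying
\begin{equation}\label{eq:intro}
\KL(q,Q)\le\gamma+\sigma(Q).
\end{equation}
Here $e^{N\sigma(Q)}$ is the number of arms of law $Q$ that can be hidden among the
others. There are three cases.

1) \textbf{Full correction:} If the laws of the arms are spread over the whole model,
then $\sigma\equiv\alpha$ and Bonferroni is optimal.

2) \textbf{Partial correction:} If the arms form finitely many clusters, then
$\sigma(Q)\le\alpha/2$ for every $Q$ other than the cluster laws. The exact value is a
detection boundary for sparse mixtures.

3) \textbf{No correction:} If $Q$ is far enough from all large clusters that a single
arm of law $Q$ would stand out, then $\sigma(Q)=0$.

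\subsection{Recipe for optimal simultaneous CIs}
Form the histogram of the $K$ empirical laws. For each candidate law $Q$, solve a linear
program for the largest number $\widehat M(Q)$ of arms of law $Q$ that is compatible with
this histogram. Then test, for each arm, whether its law is $Q$, using level roughly
$\delta/\widehat M(Q)$ in place of $\delta/K$. The policy needs no knowledge of clusters,
sparsity or a prior.

Our contributions are the following.
\begin{itemize}
\item For outcomes in a finite set, we prove a finite-sample lower bound for every valid
policy and every population of arms (Theorem~\ref{thm:finite}). It needs no stability or
symmetry assumption on the policy. It applies at every observed empirical law, including
the extreme ones that a search for winners selects. The recipe matches it up to a term
that does not depend on $K$ (Theorem~\ref{thm:policy}).
\item We identify the exponent $\sigma$ exactly as the boundary of a polynomial hull
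(Theorem~\ref{thm:hull}).
\item For the three families considered by \citet{deep} and clustered populations, we
give $\sigma$ explicitly and construct one valid policy that attains \eqref{eq:intro} at
typical arms (Theorem~\ref{thm:general}). Their limiting interval is the case $K=1$.
\end{itemize}
Coverage is required for every fixed vector of laws. Width is evaluated when the laws are
drawn independently from an arbitrary population. A competing policy may be tailored to
that population, while ours does not know it.

\section{LITERATURE REVIEW}

For one bounded mean, \citet{ming} show that Gaffke's interval attains the benchmark of
\citet{deep}, and that it is also efficient at fixed $\delta$ and under moderate
deviations. \citet{ram} and \citet{degenne} identify the Stein exponent of an arbitrary
fixed i.i.d.\ null. In our problem the model grows exponentially with $N$. The preprint
\citet{widths} studies simultaneous CIs for a mean vector under moment conditions. It
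concerns the order of the excess width over a Gaussian critical value, whereas we seek
the exact width at each population, which can be smaller than that benchmark.

The classical corrections are those of Bonferroni and \citet{sidak}. Adaptive Bonferroni
tests replace $K$ by an estimate of the number of true nulls \citep{hochberg}. Our policy
does this for all candidate laws at once. \citet{zrnic} reduce the correction by covering
only selected parameters, and \citet{armstrong} obtain shorter intervals by requiring
coverage only on average. We keep full simultaneous coverage.

Several of our tools are borrowed. Maximizing over a confidence set for a nuisance
parameter is due to \citet{berger}. Linear programs over the mixing laws compatible with
the data appear in \citet{brennan} and \citet{ignatiadis}. The largest mass that a moment
sequence allows at a point is classical \citep{karlin}, and our inequality
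\eqref{eq:sens} is in the spirit of the total sensitivity bounds of \citet{langberg}.
Convex duality and complex analysis were applied to mixture problems by \citet{psw} and
\citet{pw}.

It is well known that testing limits the adaptivity of honest confidence sets
\citep{li,baraud,genovese}. The sparse detection boundary is due to \citet{ingster} and
\citet{donoho}, and was extended to general nulls by \citet{caiwu}. It reappears below as
a special case of $\sigma$. To our knowledge, the existence of a uniformly optimal
simultaneous policy and the formula for its intervals are new.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:lower} gives the lower bounds,
and Section~\ref{sec:policy} gives the matching policy. Section~\ref{sec:general} treats
general outcome distributions, and Section~\ref{sec:examples} works out examples. All
proofs are in the Supplementary Material.

\section{SETUP AND NOTATION}\label{sec:setup}

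Let $\bP$ be a known family of laws on $\mathbb R$, and write $m(Q)$ for the mean of $Q$.
Arm $j\in\{1,\dots,K\}$ has an unknown law $\nu_j\in\bP$ and yields $N$ samples, with
empirical law $\hat\nu_j$. All samples are independent.

\subsection{Description of the policy space}
\begin{definition}
A policy maps the data, and possibly independent randomness, to intervals
$C_1,\dots,C_K$. It is \textbf{valid} if, for every $(\nu_1,\dots,\nu_K)\in\bP^K$,
\[
\PP\big(m(\nu_j)\in C_j\text{ for all }j\big)\ge1-\delta .
\]
\end{definition}

A \textbf{population} is a measure $G$ on $\bP$ with total mass $K$. Under $\PP_G$, the
laws $\nu_j$ are drawn i.i.d.\ from $G/K$ and the samples are then drawn from them. We
write $\be_Q$ for the unit mass at $Q$. Thus $G=K\be_P$ is the fixed instance in which
every arm has law $P$.

\subsection{Finite outcome sets}
Until Section~\ref{sec:general}, $\bP$ is the family $\bF$ of all laws on a finite set
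$\cX\subset\mathbb R$ with $b\ge2$ points. A \emph{type} is a possible value of
$\hat\nu_j$. The number of types is $T\le(N+1)^{b-1}$. For a type $y$ and
$z\in\mathbb C^{\cX}$, let
\[
p_z(y)=N!\prod_{x\in\cX}\frac{z_x^{Ny_x}}{(Ny_x)!}.
\]
For $Q\in\bF$, $p_Q(y)$ is the probability of type $y$. The method of types
\citep[Section 11.1]{cover} gives
\begin{equation}\label{eq:types}
T^{-1}e^{-N\KL(y,Q)}\le p_Q(y)\le e^{-N\KL(y,Q)}.
\end{equation}
Let $n(y)$ be the number of arms of type $y$. Its mean under $\PP_G$ is
$f_G(y)=\int p_Q(y)\,G(dQ)$. Distances between laws on a finite set are in total
variation, and the distance between two pairs of laws is the larger of the two distances.

\section{MAIN RESULTS ON THE MINIMUM WIDTH OF SIMULTANEOUS CONFIDENCE INTERVALS}
\label{sec:lower}

Suppose that some population with $M$ arms of law $Q$ produces almost the same data as
$G$. Under that population, about $Me^{-N\KL(y,Q)}$ of these arms show type $y$, and they
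cannot be told apart from the other arms of type $y$. If this expected number is much
larger than $\delta$, a valid policy has to include $m(Q)$ in the intervals of nearly all
arms of type $y$.

To make this precise, let $f$ be a nonnegative function on types, let $a>0$, and define
\[
M_a(Q;f)=1\vee\sup\Big\{G'(\{Q\}):\ G'\text{ is a population and }
\max_y\big|\sqrt{f_{G'}(y)}-\sqrt{f(y)}\big|\le a\Big\},
\]
with $\sup\emptyset=0$. This is a linear program in $G'$. Put
\[
\rho=\sqrt{\log(4TN/\delta)},\qquad \widehat M(Q)=M_{2\rho}(Q;n)\in[1,K],
\]
and, for $t\in\mathbb R$, define the data-dependent interval
\begin{equation}\label{eq:It}
I_t(y)=\conv\Big\{m(Q):\ Q\in\bF,\ N\,\KL(y,Q)\le\log\frac{\widehat M(Q)}{\delta}+t\Big\}.
\end{equation}

\begin{theorem}\label{thm:finite}
Fix $N,K\ge1$ and $\delta,\epsilon\in(0,1)$, and let
$\tau=\log(162\,T^3\rho^4/\epsilon^4)$. For every valid policy and every population $G$,
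the following holds with $\PP_G$-probability at least $1-\delta-2\epsilon-\delta/(2N)$.
For every type $y$, at most $\epsilon\,n(y)$ arms of type $y$ receive an interval that
fails to contain $I_{-\tau}(y)$.
\end{theorem}

The loss of $\delta$ in the probability cannot be avoided, because a valid policy may
report anything with probability $\delta$. The slack $\tau$ depends on neither $K$ nor $G$.

\subsection{The minimum limiting width}
Now let $N\to\infty$ with
\begin{equation}\label{eq:regime}
\frac{\log(1/\delta)}{N}\to\gamma\in[0,\infty),\qquad G=\sum_{l=1}^LK_lG_l,\qquad
\frac{\log K_l}{N}\to s_l\in[0,\infty).
\end{equation}
Here $\sum_lK_l=K$, so $\alpha=\max_ls_l$. Each $G_l$ is a fixed probability measure on a
compact convex set $A_l\subset\bF$, and is at least a positive multiple of the uniform
distribution on $A_l$. The set $A_l$ may have any dimension, and may be a single point.
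A fixed $\delta$ corresponds to $\gamma=0$.

Define a compact set $\cW=\cW_0\cup\cW_1\cup\cW_2\subset\mathbb C^{\cX}$ by
\begin{align*}
\cW_0&=\{e^{s_l}P:\ 1\le l\le L,\ P\in A_l\},\\
\cW_1&=\Big\{z:\ \sum_x|z_x|\le1\Big\},\\
\cW_2&=\Big\{\big(\sqrt{Z_x}\,u_x\big)_{x\in\cX}:\ Z\in\cW_0,\ \sum_x|u_x|^2\le1\Big\}.
\end{align*}
The point $e^sQ$ stands for $e^{Ns}$ arms of law $Q$. The three sets describe three
simple ways for such arms to go unnoticed: they are already in the population, there is
at most one of them, or their $\chi^2$ effect on the population is small. The next
theorem says that the polynomial hull of $\cW$ accounts for all other ways. Let
\begin{equation}\label{eq:sigma}
\sigma(Q)=\inf_{\varphi}\ \frac1{\deg\varphi}\log\frac{\|\varphi\|_{\cW}}{|\varphi(Q)|},
\qquad \|\varphi\|_{\cW}=\max_{z\in\cW}|\varphi(z)|,
\end{equation}
where $\varphi$ ranges over nonconstant homogeneous polynomials on $\mathbb C^{\cX}$.
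Equivalently, $\sigma(Q)$ is the largest $s$ for which $e^sQ$ lies in the homogeneous
polynomial hull of $\cW$. The function $e^{-\sigma}$ is the homogeneous extremal function
of \citet{siciak}. Since $Q\in\cW_1$, we have $\sigma\ge0$, and $\varphi(z)=\sum_xz_x$
gives $\sigma\le\alpha$. Define
\begin{equation}\label{eq:Ipm}
\begin{aligned}
I^-(q)&=\conv\{m(Q):\ Q\in\bP,\ \KL(q,Q)<\gamma+\sigma(Q)\},\\
I^+(q)&=\conv\{m(Q):\ Q\in\bP,\ \KL(q,Q)\le\gamma+\sigma(Q)\}.
\end{aligned}
\end{equation}
The endpoints are monotone in $\gamma$. Hence, for each $q$, the two intervals have the
same closure for all but countably many $\gamma$.

\begin{theorem}\label{thm:hull}
In the regime \eqref{eq:regime}, the following holds under $\PP_G$.

a) \textbf{Exponent:} For every $Q\in\bF$, $N^{-1}\log\widehat M(Q)\to\sigma(Q)$ in
probability.

b) \textbf{Lower bound:} Let $q\in\bF$ and let $D\subset I^-(q)$ be a compact interval.
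There is $\eta>0$ such that every sequence of valid policies has the following property
with probability at least $1-\delta-o(1)$. For every type $y\ll q$ within $\eta$ of $q$,
at most $n(y)/N$ arms of type $y$ receive an interval that fails to contain $D$.
\end{theorem}

\section{OPTIMALITY OF THE LOCAL CORRECTION: DESCRIPTION OF METHOD $\pi^*$}
\label{sec:policy}

The policy $\pi^*$ forms the region
\begin{equation}\label{eq:region}
\mathcal R_j=\Big\{Q\in\bF:\ N\,\KL(\hat\nu_j,Q)\le\log\frac{2T^2\,\widehat M(Q)}{\delta}\Big\}
\end{equation}
and reports $C_j=\conv m(\mathcal R_j)=I_{\log(2T^2)}(\hat\nu_j)$.

A union bound for this policy involves $\sum_j1/\widehat M(\nu_j)$. When the $\nu_j$ are
all different, one might fear that this sum is close to $K$. In fact it is at most $T$ with
high probability. The reason is that the true population is an average of populations
that have the same expected histogram and at most $T$ atoms each.

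\begin{theorem}\label{thm:policy}
The policy $\pi^*$ satisfies the following.

a) \textbf{Validity:} For all $N,K,\delta$ and all $(\nu_1,\dots,\nu_K)\in\bF^K$, we have
$\nu_j\in\mathcal R_j$ for all $j$ with probability at least $1-\delta$.

b) \textbf{Limiting width:} In the regime \eqref{eq:regime}, for all $q\in\bF$ and
$\epsilon>0$ there is $\eta>0$ such that, with $\PP_G$-probability tending to one, every arm
whose type is within $\eta$ of $q$ receives an interval inside the
$\epsilon$-neighborhood of $I^+(q)$.
\end{theorem}

Theorems~\ref{thm:finite} and~\ref{thm:policy}(a) show that the best achievable value of
$t$ in \eqref{eq:It} lies between $-\tau$ and $\log(2T^2)$, for every $K$ and every
population. Theorems~\ref{thm:hull}(b) and~\ref{thm:policy}(b) establish \eqref{eq:intro}.

\begin{remark}
The only property of $m$ used in Theorems~\ref{thm:finite}--\ref{thm:policy} is its
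continuity on $\bF$. The same regions are therefore optimal for the variance and for any
other continuous functional.
\end{remark}

\section{GENERALIZATION TO EXPONENTIAL, BOUNDED AND HEAVY-TAILED FAMILIES}
\label{sec:general}

Let $\bP$ now be one of the following families:
\begin{itemize}
\item $\mathbf S$, a nondegenerate canonical one-parameter exponential family whose
natural parameter space is open;
\item $\mathbf B$, all laws on $[0,1]$;
\item $\mathbf H$, all laws with $\mathbb E|X|^{1+\kappa}\le\Gamma$, for known
$\kappa,\Gamma>0$.
\end{itemize}
We consider the regime \eqref{eq:regime} with $G_l=\be_{P_l}$ for distinct laws
$P_1,\dots,P_L\in\bP$.

For $\beta\in[0,\infty)^L$ with $|\beta|=\sum_l\beta_l\le1/2$, define the R\'enyi-type integral
\[
R_\beta(Q)=\mathbb E_Q\prod_{l:\,\beta_l>0}\Big(\frac{dQ}{dP_l}\Big)^{\beta_l/(1-|\beta|)}.
\]
We set $R_\beta(Q)=\infty$ unless $Q\ll P_l$ for every $l$ with $\beta_l>0$. Let
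\begin{equation}\label{eq:J}
J(Q)=\max_{|\beta|\le1/2}\Big\{\sum_l\beta_ls_l-(1-|\beta|)\log R_\beta(Q)\Big\},\qquad
\sigma(Q)=\max\big(\{J(Q)\}\cup\{s_l:P_l=Q\}\big).
\end{equation}
On a finite outcome set this agrees with \eqref{eq:sigma} (Lemma~\ref{lem:agree}). Taking
$\beta=0$ and using Jensen's inequality give
\begin{equation}\label{eq:Jbound}
0\le J(Q)\le\tfrac12\max_l\big(s_l-\KL(Q,P_l)\big)_+\le\alpha/2 .
\end{equation}
Define $I^\pm$ by \eqref{eq:Ipm} with this $\sigma$.

We extend $\pi^*$ by rounding. For $r\ge1$, cut $\mathbb R$ into intervals at the points
$i2^{-r}$ with $|i|\le r2^r$, and replace each outcome by a fixed point of its interval.
Write $Q^{(r)}$ for the rounded version of $Q$. Let $\mathcal R_j^{(r)}$ be the region
\eqref{eq:region} computed from the rounded data at level $\delta2^{-r}$. The policy
$\hat\pi^*$ reports
\[
C_j=\conv\big\{m(Q):\ Q\in\bP,\ Q^{(r)}\in\mathcal R_j^{(r)}\text{ for }r=1,\dots,N\big\}.
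\]

\begin{theorem}\label{thm:general}
Let $\bP\in\{\mathbf S,\mathbf B,\mathbf H\}$, and fix a cluster $l$ and $\epsilon>0$.

a) \textbf{Lower bound:} Let $D\subset I^-(P_l)$ be a compact interval. For every sequence
of valid policies, with $\PP_G$-probability at least $1-\delta-o(1)$, at most
$\epsilon K_l$ arms of law $P_l$ receive an interval that fails to contain $D$.

b) \textbf{Optimality of $\hat\pi^*$:} The policy $\hat\pi^*$ is valid for all $N,K,\delta$.
With $\PP_G$-probability tending to one, at most $\epsilon K_l$ arms of law $P_l$ receive an
interval that is not inside the $\epsilon$-neighborhood of $I^+(P_l)$.
\end{theorem}

For $K=1$ we have $\sigma\equiv0$, and we recover the interval of \citet{deep} with their
constant $k$ equal to $1/\gamma$.

\section{EXAMPLES}\label{sec:examples}

\textbf{Gaussian arms.} Let $\bP$ be the normal laws with known variance $v^2$. The
Bonferroni and \v{S}id\'ak intervals have limiting width $2v\sqrt{2(\alpha+\gamma)}$. An
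interval for a single arm has limiting width $2v\sqrt{2\gamma}$.

\begin{corollary}\label{cor:gauss}
Suppose that $s_1=\alpha>0$ and $s_l=0$ for $l\ge2$.

a) The intervals $I^-(P_1)$ and $I^+(P_1)$ both have width
\[
w^*=\begin{cases}v\sqrt{2/\alpha}\;(\alpha+\gamma),&\gamma\le\alpha,\\[2pt]
2v\sqrt{2\gamma},&\gamma\ge\alpha.\end{cases}
\]

b) If $|m(P_l)-m(P_1)|>v(\sqrt{2\alpha}+\sqrt{2\gamma})$, then $I^+(P_l)$ has the
single-arm width $2v\sqrt{2\gamma}$.

c) If $\gamma=0$, the widest of all $K$ intervals of $\hat\pi^*$ has width at most
$v\sqrt{2\alpha}+o_P(1)$. This is half the Bonferroni width.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Limiting widths from Corollary~\ref{cor:gauss}(a), as fractions of the Bonferroni width.}
\begin{tabular}{lcccc}
\toprule
$\gamma/\alpha$ & $0$ & $1/4$ & $1$ & $4$\\
\midrule
Optimal simultaneous CI & 0.500 & 0.559 & 0.707 & 0.894\\
Single-arm CI & 0 & 0.447 & 0.707 & 0.894\\
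\bottomrule
\end{tabular}
\end{table}

The factor one half has a simple explanation. Let $\bar X_j$ be the sample means and
$\mu_j$ the true means. The reflected vector $\bar X'=2\mu-\bar X$ has the same law as
$\bar X$, so by Gaussian concentration their maxima differ by $O_P(N^{-1/2})$. Hence
\[
\mu_j=\tfrac12(\bar X_j+\bar X_j')\le\tfrac12\big(\bar X_j+\max_i\bar X_i\big)+O_P(N^{-1/2})
\quad\text{for all }j,
\]
and similarly from below. This locates each mean in an interval whose length is half the
range of the sample means. Theorem~\ref{thm:general}(a) shows that no valid policy does
better at the population of Corollary~\ref{cor:gauss}.

\medskip\noindent
\textbf{Spread-out populations.} If $A_1=\bF$ and $s_1=\alpha$, then $e^\alpha Q\in\cW_0$
for all $Q$. Hence $\sigma\equiv\alpha$ and Bonferroni is optimal.

For an intermediate case, take Bernoulli arms whose means are uniform on an interval
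$[a_1,a_2]$. Bernstein's bound on the growth of a polynomial outside an interval gives
\[
\sigma(\mathrm{Ber}(\mu))\ge\alpha-\operatorname{arccosh}\frac{|2\mu-a_1-a_2|}{a_2-a_1},
\qquad\mu\notin[a_1,a_2].
\]
Just outside the interval this exceeds $\alpha/2$, which is the most that
$\cW_1\cup\cW_2$ alone can give. Arms can be hidden there by rearranging the rest of the
population. Thus the polynomial hull cannot in general be replaced by a sparse detection
boundary.

\section{CONCLUSION AND FUTURE DIRECTIONS}

KL intervals remain optimal for exponentially many means once the radius is allowed to
depend on the candidate law. The extra radius is the exponent of the number of arms that
can be hidden at that law, and it can be learned from the data.

Several questions remain. We have not treated dependence between arms. For infinite
outcome sets we have treated only clustered populations. Our lower bounds average over
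laws drawn from a population, and a version for every fixed vector of laws and
label-invariant policies would be of interest. Finally, the factor $2T^2$ in
\eqref{eq:region} is harmless in the limit, but it would have to be reduced for $\pi^*$
to improve on Bonferroni at moderate $K$.

\begin{thebibliography}{99}\small
\bibitem[Armstrong et~al.(2022)]{armstrong} T.~Armstrong, M.~Koles\'ar and M.~Plagborg-M{\o}ller. Robust empirical Bayes confidence intervals. \emph{Econometrica}, 90, 2022.
\bibitem[arXiv:2612.47154(2026)]{widths} Optimal widths of simultaneous confidence intervals for high-dimensional means. Preprint, arXiv:2612.47154.
\bibitem[Baraud(2004)]{baraud} Y.~Baraud. Confidence balls in Gaussian regression. \emph{Ann. Statist.}, 32, 2004.
\bibitem[Berger and Boos(1994)]{berger} R.~Berger and D.~Boos. P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.}, 89, 1994.
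\bibitem[Brennan et~al.(2020)]{brennan} J.~Brennan, R.~Korlakai Vinayak and K.~Jamieson. Estimating the number and effect sizes of non-null hypotheses. \emph{ICML}, 2020.
\bibitem[Cai and Wu(2014)]{caiwu} T.~Cai and Y.~Wu. Optimal detection of sparse mixtures against a given null distribution. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
\bibitem[Cover and Thomas(2006)]{cover} T.~Cover and J.~Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem[Deep et~al.(2025)]{deep} V.~Deep, A.~Bassamboo and S.~Juneja. Asymptotic optimality theory of confidence intervals of the mean. arXiv:2501.19126, 2025.
\bibitem[Degenne and Serr\'e(2026)]{degenne} R.~Degenne and G.~Serr\'e. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.
\bibitem[Donoho and Jin(2004)]{donoho} D.~Donoho and J.~Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32, 2004.
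\bibitem[Genovese and Wasserman(2008)]{genovese} C.~Genovese and L.~Wasserman. Adaptive confidence bands. \emph{Ann. Statist.}, 36, 2008.
\bibitem[Hochberg and Benjamini(1990)]{hochberg} Y.~Hochberg and Y.~Benjamini. More powerful procedures for multiple significance testing. \emph{Stat. Med.}, 9, 1990.
\bibitem[Ignatiadis and Wager(2022)]{ignatiadis} N.~Ignatiadis and S.~Wager. Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.}, 117, 2022.
\bibitem[Ingster(1997)]{ingster} Y.~Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.}, 6, 1997.
\bibitem[Karlin and Studden(1966)]{karlin} S.~Karlin and W.~Studden. \emph{Tchebycheff Systems}. Interscience, 1966.
\bibitem[Langberg and Schulman(2010)]{langberg} M.~Langberg and L.~Schulman. Universal $\epsilon$-approximators for integrals. \emph{SODA}, 2010.
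\bibitem[Li(1989)]{li} K.-C.~Li. Honest confidence regions for nonparametric regression. \emph{Ann. Statist.}, 17, 1989.
\bibitem[Ming et~al.(2026)]{ming} J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang and I.~Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.
\bibitem[Polyanskiy et~al.(2017)]{psw} Y.~Polyanskiy, A.~T.~Suresh and Y.~Wu. Sample complexity of population recovery. \emph{COLT}, 2017.
\bibitem[Polyanskiy and Wu(2019)]{pw} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
\bibitem[Ram and Ramdas(2026)]{ram} A.~Ram and A.~Ramdas. The optimal betting wealth growth rate. arXiv:2604.25280, 2026.
\bibitem[Siciak(1962)]{siciak} J.~Siciak. On some extremal functions and their applications in the theory of analytic functions of several complex variables. \emph{Trans. Amer. Math. Soc.}, 105, 1962.
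\bibitem[\v{S}id\'ak(1967)]{sidak} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.
\bibitem[Zrnic and Fithian(2024)]{zrnic} T.~Zrnic and W.~Fithian. Locally simultaneous inference. \emph{Ann. Statist.}, 52, 2024.
\end{thebibliography}

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proofs of results in Section \ref{sec:lower}}

We start with two lemmas that are used throughout. Note that $\rho\ge1$. Let
\[
\cE=\Big\{\max_y\big|\sqrt{n(y)}-\sqrt{f_G(y)}\big|\le\rho\Big\}.
\]
By the triangle inequality,
\begin{equation}\label{eq:sandwich}
M_1(Q;f_G)\le\widehat M(Q)\le M_{3\rho}(Q;f_G)\quad\text{for all $Q$, on }\cE .
\end{equation}

\begin{lemma}\label{lem:local}
We have $\PP_G(\cE^c)\le\delta/(2N)$. The same bound holds for fixed laws
$\nu_1,\dots,\nu_K$ when $\cE$ is defined with $G=\sum_j\be_{\nu_j}$.
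\end{lemma}
\begin{proof}
In both cases $n(y)$ is a sum of independent indicators with total mean $f=f_G(y)$. We may
assume $f>0$. The Chernoff bound for $\{n(y)\ge a\}$ with $a\ge f$, and for
$\{n(y)\le a\}$ with $0\le a\le f$, has exponent $a\log(a/f)-a+f$. This is at least
$(\sqrt a-\sqrt f)^2$, because $\log\sqrt{f/a}\le\sqrt{f/a}-1$. A union bound gives
$2Te^{-\rho^2}=\delta/(2N)$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $G,G'$ be populations in any family $\bP$. Let $f,f'$ be densities of
$\int Q^{\otimes N}G(dQ)$ and $\int Q^{\otimes N}G'(dQ)$ with respect to a common measure,
and let $h^2=\int(\sqrt f-\sqrt{f'})^2$. For a valid policy, let $\zeta_j$ be the
conditional probability under $\PP_{G'}$ that $m(\nu_j)\notin C_j$, given the data and the
policy's randomness. Then, for every $\epsilon>0$,
\[
\PP_G\Big(\sum_j\zeta_j\ge\delta/\epsilon\Big)\le\delta+\epsilon+h .
\]
\end{lemma}
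\begin{proof}
Put $\zeta=\sum_j\zeta_j$. Under $\PP_{G'}$ the laws $\nu_j$ are conditionally independent
given the data. The conditional probability of no error is therefore
$\prod_j(1-\zeta_j)\le e^{-\zeta}$. Averaging the validity condition over the laws gives
$\mathbb E_{G'}[1-e^{-\zeta}]\le\delta$. Hence, for $a>0$,
\[
\PP_{G'}(\zeta\ge a)\le\frac{\delta}{1-e^{-a}}\le\delta(1+1/a).
\]
Take $a=\delta/\epsilon$. The data have densities $(f/K)^{\otimes K}$ and
$(f'/K)^{\otimes K}$ under the two populations. Squared Hellinger distance is subadditive
over products, so their total variation distance is at most $h$.
\end{proof}

When $\bP=\bF$, all samples of one type are equally likely, so
$h^2=\sum_y(\sqrt{f_G(y)}-\sqrt{f_{G'}(y)})^2$.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:finite}.}
Write $f=f_G$ and $M(Q)=M_{3\rho}(Q;f)$. The feasible populations form a weakly compact
set, and $(G',Q)\mapsto G'(\{Q\})$ is upper semicontinuous. The population
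$(1-1/K)G+\be_Q$ is feasible, since it changes each $f(y)$ by at most one. Hence $M$ is
upper semicontinuous, and for each $Q$ there is a feasible $G_Q$ with $G_Q(\{Q\})=M(Q)$.

For each type $y$, the set
\[
\{Q\in\bF:\ N\,\KL(y,Q)\le\log(M(Q)/\delta)-\tau\}
\]
is compact. If it is nonempty, choose elements $Q_y^-$ and $Q_y^+$ with the smallest and
largest mean. On $\cE$, \eqref{eq:sandwich} gives
$I_{-\tau}(y)\subset[m(Q_y^-),m(Q_y^+)]$. If the set is empty, so is $I_{-\tau}(y)$ on $\cE$.
Let $\mathcal Q$ be the set of chosen laws. It has at most $2T$ elements, and we may assume
it is nonempty. Define
\[
\eta=\frac{\epsilon^2}{9T\rho^2},\qquad
G'=(1-\eta)G+\frac{\eta}{|\mathcal Q|}\sum_{Q\in\mathcal Q}G_Q,\qquad f'=f_{G'} .
\]
The map $a\mapsto(\sqrt a-\sqrt{f(y)})^2$ is convex, so
$(\sqrt{f'(y)}-\sqrt{f(y)})^2\le9\eta\rho^2=\epsilon^2/T$. Thus $h\le\epsilon$. On $\cE$,
every type with $n(y)\ge1$ satisfies
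$\sqrt{f'(y)}\le\sqrt{n(y)}+\rho+1\le3\rho\sqrt{n(y)}$.

Suppose that $\cE$ holds, arm $j$ has type $y$, and $C_j\not\supset I_{-\tau}(y)$. Since
$C_j$ is an interval, it omits $m(Q)$ for some $Q\in\{Q_y^-,Q_y^+\}$. By Bayes' rule and
\eqref{eq:types},
\[
\zeta_j\ge\frac{G'(\{Q\})\,p_Q(y)}{f'(y)}
\ge\frac{\eta M(Q)}{2T}\cdot\frac{e^{-N\KL(y,Q)}}{T}\cdot\frac1{9\rho^2n(y)}
\ge\frac{\eta\,\delta e^{\tau}}{18T^2\rho^2\,n(y)}=\frac{\delta}{\epsilon^2n(y)} .
\]
If also $\sum_j\zeta_j<\delta/\epsilon$, there are at most $\epsilon n(y)$ such arms of each
type $y$. Lemmas~\ref{lem:local} and~\ref{lem:hide} complete the proof. \hfill$\Box$

\medskip
For Theorem~\ref{thm:hull} we pass to the dual of the linear program. Let $\Phi_N$ be the
set of real homogeneous polynomials of degree $N$ that are nonnegative on $\bF$. Each can
be written uniquely as $\varphi(z)=\sum_yg(y)p_z(y)$. With $f=f_G$, define
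\[
\|\varphi\|_G=\int\varphi\,dG+\sum_y|g(y)|\big(1+\sqrt{f(y)}\big),\qquad
U(Q)=\inf_{\varphi\in\Phi_N,\ \varphi(Q)>0}\frac{\|\varphi\|_G}{\varphi(Q)} .
\]

\begin{lemma}\label{lem:dual}
For every population $G$ and every $Q\in\bF$,
\[
\frac{U(Q)}{6T}\le M_1(Q;f)\le M_{3\rho}(Q;f)\le9\rho^2\,U(Q).
\]
\end{lemma}
\begin{proof}
Let $G'$ attain $M_{3\rho}(Q;f)$, as in the preceding proof. Then
$|f_{G'}-f|\le3\rho(2\sqrt f+3\rho)\le9\rho^2(1+\sqrt f)$. For $\varphi\in\Phi_N$,
\[
G'(\{Q\})\varphi(Q)\le\int\varphi\,dG'=\int\varphi\,dG+\sum_yg(y)\big(f_{G'}(y)-f(y)\big)
\le9\rho^2\|\varphi\|_G .
\]
This proves the last inequality. The middle one is immediate.

For the first, let $t=U(Q)$. Let $\mathcal C$ be the cone of all vectors $f_H$, where $H$ is
a finite nonnegative measure on $\bF$. It is closed and convex, because it is generated by a
compact convex set of probability vectors. Let
$\mathcal B=\{w:|w(y)|\le1+\sqrt{f(y)}\text{ for all }y\}$. We claim that
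$f-tp_Q\in\mathcal C+\mathcal B$. If not, strict separation gives a vector $g$ with
\[
\langle g,f-tp_Q\rangle<\inf_{w\in\mathcal C+\mathcal B}\langle g,w\rangle .
\]
The infimum is finite, so $\varphi(z)=\sum_yg(y)p_z(y)$ lies in $\Phi_N$ and the infimum
equals $-\sum_y|g(y)|(1+\sqrt{f(y)})$. This says $t\varphi(Q)>\|\varphi\|_G$, which
contradicts the definition of $t$.

Hence there is a nonnegative measure $H$ with $H(\{Q\})\ge t$ and $|f_H-f|\le1+\sqrt f$. Its
total mass $K'$ satisfies $|K'-K|\le T+\sqrt{TK}\le2T\sqrt K$, and so $K'\le3TK$. Therefore
\[
G'=\Big(1-\frac{K'}{6TK}\Big)G+\frac1{6T}H
\]
is a population with $G'(\{Q\})\ge t/(6T)$. Since $f\le K$,
\[
|f_{G'}-f|\le\frac1{6T}\Big(|f_H-f|+\frac{|K'-K|}{K}f\Big)
\le\frac{1+2T}{6T}\big(1+\sqrt f\big)\le\frac{1+\sqrt f}2 .
\]
Finally, $|\sqrt a-\sqrt f|\le\min\{\sqrt{|a-f|},\,|a-f|/\sqrt f\}$. Use the first bound
when $f\le1$ and the second when $f>1$. This gives $|\sqrt{f_{G'}}-\sqrt f|\le1$.
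\end{proof}

\begin{lemma}\label{lem:norms}
In the regime \eqref{eq:regime}, $\|\varphi\|_G=e^{o(N)}\|\varphi\|_{\cW}$ uniformly over
$\varphi\in\Phi_N$.
\end{lemma}
\begin{proof}
We first show that, uniformly over $\psi\in\Phi_N$,
\begin{equation}\label{eq:BM}
\int\psi\,dG=e^{o(N)}\max_{\cW_0}\psi .
\end{equation}
Let $P^*$ maximize $\psi$ on $A_l$. By Markov's inequality for polynomials, a polynomial of
degree at most $N$ on $[0,1]$ has derivative bounded by $2N^2$ times its supremum norm.
Apply this on the segments from $P^*$ to the points of $A_l$. It shows that
$\psi\ge\psi(P^*)/2$ on $P^*+(A_l-P^*)/(4N^2)$. This set has $G_l$-measure at least
$c(4N^2)^{-(b-1)}$ for a constant $c>0$. Thus $\int\psi\,dG_l=e^{o(N)}\max_{A_l}\psi$.
Homogeneity and $K_l=e^{Ns_l+o(N)}$ give \eqref{eq:BM}. Taking $\psi(z)=p_z(y)$ gives,
uniformly in $y$,
\begin{equation}\label{eq:fmax}
f(y)=e^{o(N)}\max_{Z\in\cW_0}p_Z(y).
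\end{equation}
We also use the identity
\begin{equation}\label{eq:geo}
|p_z(y)|=\sqrt{p_Z(y)\,p_{|u|^2}(y)}\qquad\text{when }z_x=\sqrt{Z_x}\,u_x\text{ for all }x,
\end{equation}
where $|u|^2$ is the vector with entries $|u_x|^2$.

\emph{Bounding $\|\varphi\|_{\cW}$.} On $\cW_0$, use \eqref{eq:BM}. On $\cW_1$ we have
$|p_z(y)|\le1$, so $|\varphi|\le\sum_y|g(y)|$. On $\cW_2$, \eqref{eq:fmax} and
\eqref{eq:geo} give $|\varphi|\le e^{o(N)}\sum_y|g(y)|\sqrt{f(y)}$. Hence
$\|\varphi\|_{\cW}\le e^{o(N)}\|\varphi\|_G$.

\emph{Bounding $\|\varphi\|_G$.} If the torus $\{z:|z_x|=w_x\text{ for all }x\}$ lies in
$\cW$, Cauchy's coefficient estimate gives $|g(y)|\,p_w(y)\le\|\varphi\|_{\cW}$. The torus
with $w=y$ lies in $\cW_1$. For $Z\in\cW_0$, the torus with $w_x=\sqrt{Z_xy_x}$ lies in
$\cW_2$. Using $p_y(y)\ge1/T$ and \eqref{eq:geo}, we get
\[
|g(y)|\le T\|\varphi\|_{\cW},\qquad|g(y)|\sqrt{p_Z(y)}\le\sqrt T\,\|\varphi\|_{\cW}.
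\]
Now use \eqref{eq:BM} and \eqref{eq:fmax}, and sum over the $T=e^{o(N)}$ types.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:hull}.}
We show that, for every $Q\in\bF$ and every sequence $Q_N\to Q$ in $\bF$,
\begin{equation}\label{eq:limits}
\limsup_N\frac1N\log M_{3\rho}(Q_N;f_G)\le\sigma(Q)\le\liminf_N\frac1N\log M_1(Q;f_G).
\end{equation}
By \eqref{eq:sigma}, every $\varphi\in\Phi_N$ satisfies
$\|\varphi\|_{\cW}\ge e^{N\sigma(Q)}\varphi(Q)$. Lemmas~\ref{lem:dual} and~\ref{lem:norms}
then give the second inequality.

For the first, let $\psi$ be homogeneous of degree $a\ge1$ with $\|\psi\|_{\cW}\le1$ and
$\psi(Q)\ne0$. Multiplying by a unit complex number, we may assume $\psi(Q)>0$. Replace
$\psi(z)$ by $\frac12(\psi(z)+\overline{\psi(\bar z)})$. This polynomial has real
coefficients and the same value at $Q$. It still has norm at most one, because $\cW$ is
closed under conjugation. With $i=2\lfloor N/(2a)\rfloor$, put
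\[
\varphi(z)=\psi(z)^i\Big(\sum_xz_x\Big)^{N-ai}.
\]
Since $i$ is even, $\varphi\in\Phi_N$. Also $\|\varphi\|_{\cW}\le e^{2a\alpha}$. As
$\rho=e^{o(N)}$, the two lemmas give $M_{3\rho}(Q_N;f_G)\le e^{o(N)}\psi(Q_N)^{-i}$. The
limit superior in \eqref{eq:limits} is therefore at most $-a^{-1}\log\psi(Q)$. Taking the
infimum over $\psi$ proves \eqref{eq:limits}.

Part (a) follows from \eqref{eq:sandwich}, \eqref{eq:limits} and Lemma~\ref{lem:local}.

For part (b), choose laws $Q^\pm$ with $\KL(q,Q^\pm)<\gamma+\sigma(Q^\pm)$ and
$D\subset[m(Q^-),m(Q^+)]$. The functions $\KL(\cdot,Q^\pm)$ are continuous on
$\{y:y\ll q\}$. So both strict inequalities hold, with a fixed margin, for all $y\ll q$
within some $\eta>0$ of $q$. Apply Theorem~\ref{thm:finite} with $\epsilon=1/N$, so that
$\tau=o(N)$. By \eqref{eq:sandwich} and \eqref{eq:limits}, for large $N$ and on $\cE$ we
have $D\subset I_{-\tau}(y)$ for all these $y$. \hfill$\Box$

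\section{Proofs of results in Section \ref{sec:policy}}

\noindent\textbf{Proof of Theorem \ref{thm:policy}.}
(a) Let $G=\sum_j\be_{\nu_j}$, and let $V$ be its finite support. Consider the polytope
$\mathcal H$ of nonnegative measures $H$ on $V$ with $f_H=f_G$. Each such $H$ has mass $K$.
For $Q\in V$, let $M_0(Q)=\max_{H\in\mathcal H}H(\{Q\})\ge1$. This quantity is not random.

The polytope is cut out of the nonnegative orthant by $T$ equations, so each vertex has at
most $T$ atoms. The linear function $H\mapsto\sum_{Q\in V}H(\{Q\})/M_0(Q)$ is therefore at
most $T$ at each vertex, and hence on all of $\mathcal H$. At $H=G$ this reads
\begin{equation}\label{eq:sens}
\sum_{j=1}^K\frac1{M_0(\nu_j)}\le T .
\end{equation}
On $\cE$, every $H\in\mathcal H$ is feasible in the definition of $\widehat M$, so
$\widehat M(\nu_j)\ge M_0(\nu_j)$ for all $j$. By \eqref{eq:types},
$\PP(N\,\KL(\hat\nu_j,\nu_j)>t)\le Te^{-t}$. Therefore
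\[
\PP(\nu_j\notin\mathcal R_j\text{ for some }j)
\le\frac{\delta}{2N}+\sum_{j=1}^KT\cdot\frac{\delta}{2T^2M_0(\nu_j)}\le\delta .
\]

(b) Let $\Lambda=\{(q,Q)\in\bF^2:\KL(q,Q)\le\gamma+\sigma(Q)\}$. This set is compact,
because $\KL$ is lower semicontinuous and $\sigma$ is upper semicontinuous. We claim that,
for every $\eta>0$ and all large $N$,
\begin{equation}\label{eq:outer}
\text{on $\cE$, every pair $(\hat\nu_j,Q)$ with $Q\in\mathcal R_j$ is within $\eta$ of $\Lambda$.}
\end{equation}
If not, \eqref{eq:sandwich} gives, along a subsequence, pairs $(y_N,Q_N)$ at distance at
least $\eta$ from $\Lambda$ with
\[
N\,\KL(y_N,Q_N)\le\log\big(2T^2M_{3\rho}(Q_N;f_G)/\delta\big).
\]
By \eqref{eq:limits} and lower semicontinuity, any limit point of these pairs lies in
$\Lambda$. This is a contradiction.

Given $q$ and $\epsilon$, compactness of $\Lambda$ gives $\eta>0$ such that $m(Q)$ is within
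$\epsilon$ of $I^+(q)$ whenever $(q,Q)$ is within $2\eta$ of $\Lambda$. Part (b) now follows
from \eqref{eq:outer} and Lemma~\ref{lem:local}. \hfill$\Box$

\section{Proofs of results in Section \ref{sec:general}}

We use the change of variables $\lambda=\beta/(1-|\beta|)$. It maps $\{|\beta|\le1/2\}$ onto
$\{|\lambda|\le1\}$, and $(1+|\lambda|)(1-|\beta|)=1$. Weak convergence refers to the compact
space $[-\infty,\infty]$. Formula \eqref{eq:J} makes sense for all laws on this space, and
the next three lemmas do not require the $P_l$ to be distinct.

\begin{lemma}\label{lem:usc}
We have
\begin{equation}\label{eq:holder}
R_\beta(Q)^{1-|\beta|}=\sup_{\xi_1,\dots,\xi_L}
\frac{\int\prod_l\xi_l^{\beta_l}\,dQ}{\prod_l\big(\int\xi_l\,dP_l\big)^{\beta_l}},
\end{equation}
where the supremum is over positive continuous functions on $[-\infty,\infty]$. The maximum
defining $J$ is attained, and the function $\sigma$ in \eqref{eq:J} is weakly upper
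semicontinuous in $(Q,P_1,\dots,P_L)$.
\end{lemma}
\begin{proof}
For \eqref{eq:holder}, discard the indices with $\beta_l=0$. By bounded almost everywhere
approximation, we may allow bounded measurable $\xi_l\ge0$ with $\int\xi_l\,dP_l>0$. If
$Q(A)>0=P_l(A)$ for some $l$ and $A$, take $\xi_l=1+i\mathbf 1_A$ with $i\to\infty$, and
take the other functions equal to one. Both sides are then infinite.

Otherwise, identify the laws with their densities and let
$w=(Q/\prod_lP_l^{\beta_l})^{1/(1-|\beta|)}$ on $\{Q>0\}$, with $w=0$ elsewhere. Then
$\int w=R_\beta(Q)$ and
\[
Q\prod_l\xi_l^{\beta_l}=w^{1-|\beta|}\prod_l(\xi_lP_l)^{\beta_l}.
\]
H\"older's inequality shows that the right side of \eqref{eq:holder} is at most the left.
For the converse, let $A$ be the set where all ratios $Q/P_l$ lie in $[1/i,i]$, and take
$\xi_l=\mathbf 1_Aw/P_l$. The ratio in \eqref{eq:holder} equals $(\int_Aw)^{1-|\beta|}$.
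Now let $i\to\infty$.

By \eqref{eq:holder}, the expression maximized in $J$ is an infimum of functions that are
continuous in $(\beta,Q,P_1,\dots,P_L)$. It is thus upper semicontinuous. Its maximum over
the compact set of $\beta$ is attained and is again upper semicontinuous. Finally, each
condition $P_l=Q$ is closed.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $s<J(Q)$, $t=e^{Ns}$ and $G'=(1-t/K)G+t\,\be_Q$. Then $G'$ is a population for large
$N$, and the quantity $h$ of Lemma~\ref{lem:hide} tends to zero.
\end{lemma}
\begin{proof}
By \eqref{eq:Jbound}, $s<\alpha/2$. Hence $t^2/K\to0$, and $t\le K$ for large $N$. Write
$Q^N$ and $P_l^N$ for the densities of the product laws. Put $w=tQ^N$, so that
$f=\sum_lK_lP_l^N$ and $f'=f+w-tf/K$. First,
\[
\int\big(\sqrt{f+w}-\sqrt{f'}\big)^2\le\int\frac{(tf/K)^2}{f+w}\le\frac{t^2}K\to0 .
\]
Next, let $\beta$ attain $J(Q)$. Since $|\lambda|\le1$ and $f\ge K_lP_l^N$ for each $l$,
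\[
\big(\sqrt{f+w}-\sqrt f\big)^2\le w\min\{1,w/f\}
\le w\prod_l\Big(\frac{w}{K_lP_l^N}\Big)^{\lambda_l}.
\]
The right side has integral
\[
t^{1+|\lambda|}R_\beta(Q)^N\prod_lK_l^{-\lambda_l}
=\exp\big\{N(1+|\lambda|)(s-J(Q))+o(N)\big\}\to0 .
\]
The triangle inequality in $L^2$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:agree}
On a finite outcome set with $A_l=\{P_l\}$ for all $l$, formulas \eqref{eq:sigma} and
\eqref{eq:J} define the same function.
\end{lemma}
\begin{proof}
In this proof $\sigma$ denotes \eqref{eq:sigma}. We have $\sigma(P_l)\ge s_l$, because
$e^{s_l}P_l\in\cW$. If $s<J(Q)$, Lemma~\ref{lem:sparse} gives $M_1(Q;f_G)\ge e^{Ns}$ for
large $N$. By \eqref{eq:limits}, $\sigma(Q)\ge J(Q)$.

Conversely, let $s$ exceed $J(Q)$ and every $s_l$ with $P_l=Q$. We show that
$\sigma(Q)\le s$. For laws $q\ll Q$, and for $\lambda\ge0$ with $|\lambda|\le1$ supported on
$\{l:Q\ll P_l\}$, define
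\[
F(q,\lambda)=(1+|\lambda|)\big(s-\KL(q,Q)\big)-\sum_l\lambda_l\big(s_l-\KL(q,P_l)\big).
\]
As a function of $q$, this is $-\KL(q,Q)$ plus an affine function. So $F$ is continuous,
concave in $q$ and affine in $\lambda$. By the Gibbs variational formula,
\[
\max_qF(q,\lambda)=(1+|\lambda|)s-\sum_l\lambda_ls_l+\log R_\beta(Q)\ge s-J(Q)>0 .
\]
The minimax theorem gives one $q$ with $F(q,\lambda)>0$ for all $\lambda$. After a small
perturbation, $q$ is rational and has the same support as $Q$. Evaluating $F$ at $\lambda=0$
and at the unit vectors gives
\begin{equation}\label{eq:sep}
s-\KL(q,Q)>\max\Big\{0,\ \tfrac12\max_l\big(s_l-\KL(q,P_l)\big)\Big\}.
\end{equation}
Indices with $Q\not\ll P_l$ are included here because $\KL(q,P_l)=\infty$ for them.

Choose $a\ge1$ such that all $aq_x$ are integers, and let
$\psi(z)=\prod_{x:q_x>0}(z_x/q_x)^{aq_x}$. By the inequality of arithmetic and geometric
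means, $|\psi|\le1$ on $\cW_1$. At a point of $\cW_2$ built from $Z=e^{s_l}P_l$ and $u$,
\[
|\psi(z)|=\sqrt{\psi(Z)\,\psi(|u|^2)}\le e^{a(s_l-\KL(q,P_l))/2}.
\]
Since $\psi(e^sQ)=e^{a(s-\KL(q,Q))}$, \eqref{eq:sep} shows that
$\max_{\cW_1\cup\cW_2}|\psi|<\psi(e^sQ)$.

Let $\chi$ be a product of linear forms that vanishes at every $P_l\ne Q$ but not at $Q$,
and let $\varphi=\chi\psi^i$. For large $i$, we have $|\varphi|\le|\varphi(e^sQ)|$ on
$\cW_1\cup\cW_2$. The same holds on $\cW_0$: at $e^{s_l}P_l$, either $\varphi$ vanishes, or
$P_l=Q$ and $s_l<s$. By homogeneity, $\sigma(Q)\le s$.
\end{proof}

\begin{lemma}\label{lem:closed}
Let $\bP\in\{\mathbf S,\mathbf B,\mathbf H\}$. Suppose that $Q_r\in\bP$ converge weakly to
$Q$ and that $\KL(P,Q)<\infty$ for some $P\in\bP$. Then $Q\in\bP$ and $m(Q_r)\to m(Q)$.
\end{lemma}
\begin{proof}
The families $\mathbf B$ and $\mathbf H$ are tight, weakly closed and uniformly integrable.
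For $\mathbf S$, consider any limit point of the natural parameters. If it is a finite
boundary point, Fatou's lemma shows that the normalizing constants diverge, and then
$Q(\mathbb R)=0$. If it is infinite, then $Q$ is a point mass at an end of the support.
Both cases contradict $\KL(P,Q)<\infty$. Every limit point is therefore interior, where the
law and its mean depend continuously on the parameter.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:general}.}
(a) Choose $Q^\pm\in\bP$ with $\KL(P_l,Q^\pm)<\gamma+\sigma(Q^\pm)$ and
$D\subset[m(Q^-),m(Q^+)]$. Choose $c>0$ and $s^\pm<\sigma(Q^\pm)$ such that
$\KL(P_l,Q^\pm)+2c\le\gamma+s^\pm$.

For each sign and large $N$, there is a population that gives $Q^\pm$ mass at least
$e^{Ns^\pm}$ and has $h\to0$. If $s^\pm<J(Q^\pm)$, use Lemma~\ref{lem:sparse}. Otherwise
$Q^\pm=P_i$ for some $i$ with $s_i>s^\pm$, and $G$ itself works. Let $G'$ be the average of
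the two populations. Then $G'(\{Q^\pm\})\ge e^{Ns^\pm}/2$, and $h\to0$ by convexity.

Under $\PP_G$, the expected number of arms whose sample satisfies $f'>2f$ is
$\int_{\{f'>2f\}}f\le h^2/(\sqrt2-1)^2\to0$. Together with Lemma~\ref{lem:hide}, this shows
that the event
\[
\mathcal A=\Big\{\sum_j\zeta_j<N\delta,\ \text{ and }f'\le2f\text{ at every arm's sample}\Big\}
\]
has probability at least $1-\delta-o(1)$. It depends only on the data and the policy's
randomness.

Call a sample \emph{typical} if $P_l^N\le e^{N(\KL(P_l,Q)+c)}Q^N$ at that sample for both
$Q=Q^-$ and $Q=Q^+$. By the law of large numbers, the expected number of arms of law $P_l$
with an atypical sample is $o(K_l)$. Suppose that $\mathcal A$ holds, arm $j$ has a typical
sample, and $C_j\not\supset D$. Then $C_j$ omits $m(Q)$ for some $Q\in\{Q^-,Q^+\}$, so
$\zeta_j\ge G'(\{Q\})Q^N/f'$. Consequently,
\[
\PP_G(\nu_j=P_l\mid\text{data})=\frac{K_lP_l^N}{f}
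\le\frac{2K_l\,e^{N(\KL(P_l,Q)+c)}}{G'(\{Q\})}\,\zeta_j\le4K_l\,e^{N(\gamma-c)}\zeta_j .
\]
On $\mathcal A$, the conditional expected number of such arms that have law $P_l$ is at most
$4K_le^{N(\gamma-c)}N\delta=o(K_l)$. Markov's inequality proves (a).

(b) Validity follows from Theorem~\ref{thm:policy}(a) and $\sum_r2^{-r}\le1$.

Let $\sigma_r$ be the function \eqref{eq:J} for the rounded laws
$P_1^{(r)},\dots,P_L^{(r)}$. Let $\Lambda_r$ be the set of pairs $(q,Q)$ of laws on the
$r$th rounded outcome set with $\KL(q,Q)\le\gamma+\sigma_r(Q)$. Since $P_i^{(r)}\to P_i$
weakly for each $i$, Lemma~\ref{lem:usc} and the joint lower semicontinuity of $\KL$ show that
\begin{equation}\label{eq:limitpairs}
\text{any weak limit $(q,Q)$, as $r\to\infty$, of pairs within $2/r$ of $\Lambda_r$ has }
\KL(q,Q)\le\gamma+\sigma(Q).
\end{equation}

We claim that, for some $r$, every $Q\in\bP$ with $(P_l^{(r)},Q^{(r)})$ within $2/r$ of
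$\Lambda_r$ has its mean within $\epsilon$ of $I^+(P_l)$. Otherwise choose a counterexample
$Q_r$ for each $r$, and pass to a subsequence with $Q_r\to Q$ weakly. The diameters of the
rounding intervals in $[-\infty,\infty]$ tend to zero, so $Q_r^{(r)}\to Q$ as well. By
\eqref{eq:limitpairs}, $\KL(P_l,Q)\le\gamma+\sigma(Q)<\infty$. By Lemma~\ref{lem:closed},
$Q\in\bP$ and $m(Q_r)\to m(Q)\in I^+(P_l)$. This is a contradiction.

Fix such an $r$. Apply \eqref{eq:outer} and Lemma~\ref{lem:agree} to the rounded data. With
probability tending to one, all pairs $(\hat\nu_j^{(r)},Q')$ with $Q'\in\mathcal R_j^{(r)}$
are within $1/r$ of $\Lambda_r$. On this event, every arm with $\hat\nu_j^{(r)}$ within
$1/r$ of $P_l^{(r)}$ has its interval inside the $\epsilon$-neighborhood of $I^+(P_l)$. The
expected number of other arms of law $P_l$ is $o(K_l)$, and Markov's inequality proves (b).
\hfill$\Box$

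\section{Proofs of results in Section \ref{sec:examples}}

\noindent\textbf{Proof of Corollary \ref{cor:gauss}.}
Label a normal law $Q$ by $u=(m(Q)-m(P_1))/(v\sqrt2)$. The KL divergence between the laws
with labels $x$ and $u$ is $(x-u)^2$. Taking $\xi_l=1$ for $l\ge2$ in \eqref{eq:holder} shows
that the clusters with $s_l=0$ do not increase $J$. For a single cluster,
$R_\beta=e^{\lambda(1+\lambda)u^2}$. Hence
\[
J(u)=\max_{0\le\beta\le1/2}\Big\{\beta\alpha-\frac{\beta u^2}{1-\beta}\Big\}
=\begin{cases}\alpha/2-u^2,&|u|\le\sqrt\alpha/2,\\[2pt]
(\sqrt\alpha-|u|)_+^2,&|u|\ge\sqrt\alpha/2.\end{cases}
\]
This is the boundary of \citet{ingster} and \citet{donoho}. We have $\sigma(u)=J(u)$ for
$u\ne0$, and $\sigma(0)=\alpha$. In all cases,
\begin{equation}\label{eq:gbound}
\sigma(u)\le(\sqrt\alpha-|u|)_+^2 .
\end{equation}

(a) The function $u^2-J(u)$ is continuous and strictly increasing in $|u|$. It equals
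$\gamma$ at $|u|=(\alpha+\gamma)/(2\sqrt\alpha)$ if $\gamma\le\alpha$, and at
$|u|=\sqrt\gamma$ if $\gamma\ge\alpha$. Multiplying by $2v\sqrt2$ gives $w^*$.

(b) The label $x$ of $P_l$ satisfies $|x|>\sqrt\alpha+\sqrt\gamma$. If $|u|\le\sqrt\alpha$,
then $|x-u|>\sqrt\gamma+\sqrt\alpha-|u|$, and \eqref{eq:gbound} gives
$(x-u)^2>\gamma+\sigma(u)$. If $|u|>\sqrt\alpha$, then $\sigma(u)=0$. So the condition
defining $I^+(P_l)$ reduces to $(x-u)^2\le\gamma$.

(c) Fix $r$. By \eqref{eq:types} and a union bound, with probability tending to one, every
arm satisfies $\min_l\KL(\hat\nu_j^{(r)},P_l^{(r)})\le\alpha+1/r$. Also, all pairs
$(\hat\nu_j^{(r)},Q')$ with $Q'\in\mathcal R_j^{(r)}$ are within $1/r$ of $\Lambda_r$, as above.

If (c) failed, there would therefore be $\epsilon>0$ and, for every $r$, a law $q_r$ and
normal laws $Q_r,\tilde Q_r$ with the following properties:
\begin{itemize}
\item $\min_l\KL(q_r,P_l^{(r)})\le\alpha+1/r$;
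\item $(q_r,Q_r^{(r)})$ and $(q_r,\tilde Q_r^{(r)})$ are within $1/r$ of $\Lambda_r$;
\item $|m(Q_r)-m(\tilde Q_r)|\ge v\sqrt{2\alpha}+\epsilon$.
\end{itemize}
Pass to weak limits $q,Q,\tilde Q$. Then $\min_l\KL(q,P_l)\le\alpha$, so $q$ is a law on
$\mathbb R$ with finite mean. By \eqref{eq:limitpairs}, $\KL(q,Q)\le\sigma(Q)<\infty$. This
rules out a point mass at $\pm\infty$, so $Q$ is normal and $m(Q_r)\to m(Q)$. The same holds
for $\tilde Q$.

Let $u$ be the label of $Q$, and let $x=(m(q)-m(P_1))/(v\sqrt2)$. The Donsker--Varadhan
inequality with linear test functions gives $\KL(q,Q)\ge(x-u)^2$. With \eqref{eq:gbound}, we get
\[
|x-u|\le(\sqrt\alpha-|u|)_+ .
\]
If $|x|>\sqrt\alpha$, this forces $u=x$. If $|x|\le\sqrt\alpha$, it gives
$|2u-x|\le|x-u|+|u|\le\sqrt\alpha$. The same conclusions hold for the label of $\tilde Q$.
The two labels thus differ by at most $\sqrt\alpha$, that is,
$|m(Q)-m(\tilde Q)|\le v\sqrt{2\alpha}$. This is a contradiction. \hfill$\Box$

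\end{document}
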